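# Gaussian Limit and Near-Optimal Structured Filtering of Unobservable Unit-Circle Modes, With Application to Atomic Clock Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine the long-run form of the optimal (Bayes) filter for undetectable linear systems whose unobservable modes lie on the unit circle. The noises are i.i.d. with a finite moment of order above two, and need not be Gaussian. The system noise has a density that is locally bounded below and has finite Fisher information. We prove that, given the measurements, the unobservable state becomes Gaussian with a deterministic covariance, and independent of the observable state. We also construct a time-invariant structured filter with a nonlinear correction that uses $2N+1$ residuals. At time $k$, its error matrix for the unobservable state is within a factor $1+C(\varrho^N+N/k)$, $\varrho<1$, of that of any estimator, even one that knows the initial state. For three or more independent Lévy-driven clocks of the same order under these assumptions, the Kalman time scale has asymptotically minimal mean-square error if and only if the highest-order noise of every clock is Brownian.

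## I. Introduction

A time scale is computed from comparisons among atomic clocks. Each clock is usually modeled as a chain of integrators driven by noise [2], which may contain jumps [3]. Comparisons cannot see a deviation shared by all clocks. The model is therefore undetectable, and the error of every time scale grows without bound.

The conventional Kalman filter (CKF) is widely used for this task, together with corrections for its diverging covariance [4], [5]. Yan et al. [1] asked whether its time scale can be improved. They separated the observable and unobservable states and optimized a matrix $\varGamma$ that feeds the innovation into the ensemble mean. For identical Gaussian clocks with a symmetric initial error, they showed that the CKF is optimal in this family. Ishizaki et al. [6] related the CKF for unequal clocks to the ensemble mean with the best long-term stability, and Dey et al. [7] treated mixed ensembles. These works concern linear filters and Gaussian noise.

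For optimal nonlinear filters, forgetting of the initial law is known under detectability [8], [9] and under observability-type conditions [10], [11]. These results do not describe the shape or size of a posterior that spreads forever. Limit theorems for conditional variances in mixing hidden Markov models [12] and for Markov chains in random environments [13] are closer in spirit. Their mixing hypotheses are not directly available here, since the state may be unstable and the measurement noise may have no density.

In this paper, we treat all estimators and a general linear system with unobservable modes on the unit circle. Under Assumptions A1–A3 below, we prove the following.

- The posterior of the unobservable state is asymptotically Gaussian, and its covariance is asymptotic to the solution of a Lyapunov recursion (Theorem 1).
- The architecture of [1] comes arbitrarily close to the optimum in the long run once $\varGamma$ is replaced by a function of finitely many residuals (Theorem 2).
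- For the ensembles of Section II with at least three clocks, the long-term error of the CKF can be reduced by a constant factor exactly when some highest-order noise has jumps (Theorem 3).
- The information retained about the first noise input decays like $D/(2k)$, where $D$ depends only on the Jordan form of the unobservable dynamics (Corollary 1).

Several ideas in the proofs are borrowed. Lemma 1 combines the use of two copies of the conditioned signal [11], [14] with cluster swapping [15]. Lemma 2 uses Gordin's martingale approximation [16]. Theorem 3 is a dynamic counterpart of the Kagan–Linnik–Rao theorem on the sample mean [17]. The entropy increments in Corollary 1 follow the theory of random walks on groups [18].

**Notation.** We write $\mathcal L(\cdot\mid\cdot)$ for a conditional law, $\|\cdot\|_2$ for the $L^2$ norm, and $\preceq$ for the semidefinite order. The symbols $\|\cdot\|_{\rm TV}$, $W_2$ and ${\rm KL}$ denote total variation distance, quadratic Wasserstein distance and relative entropy. A term $O_2(a)$ has $L^2$ norm at most $Ca$. The constants $C,c>0$ and $\varrho\in(0,1)$ may change from line to line. They may depend on the model, the observer and the initial data, but never on $j$, $k$ or $N$.

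## II. Preliminaries and Problem

Consider a linear system in observable canonical decomposition,

$$
\begin{aligned}
\xi_{k+1}&=A_{\rm o}\xi_k+v^{\rm o}_k,\\
\zeta_{k+1}&=A_{\rm c}\xi_k+A\zeta_k+v^{\rm u}_k,\\
y_k&=H\xi_k+w_k,
\end{aligned}\tag{1}
$$

where $\xi_k\in\mathbb R^s$ and $\zeta_k\in\mathbb R^d$. Put $x_k=(\xi_k,\zeta_k)$, $v_k=(v^{\rm o}_k,v^{\rm u}_k)$ and $Y_k=(y_0,\dots,y_{k-1})$. We assume the following throughout.

- **A1.** The pair $(A_{\rm o},H)$ is observable, and every eigenvalue of $A$ has modulus one.
- **A2.** The sequences $(v_k)$ and $(w_k)$ are independent of each other. Each is i.i.d. and centered, with a finite moment of some order $p>2$. The initial state is independent of them and square integrable.
- **A3.** The noise $v_k$ has a density $f$ that is bounded away from zero on compact sets and has finite Fisher information $4\int|\nabla\sqrt f|^2$.

Unobservable modes inside the unit circle can be factored out beforehand, since A2 and A3 pass to the quotient. Assumption A3 holds whenever $v_k$ has an independent nondegenerate Gaussian summand. The measurement noise may be discrete or zero.

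Our main example is an ensemble of $m$ clocks of order $n$. Clock $i$ obeys

$$
dx^i_l=x^i_{l+1}\,dt+d\Lambda^i_l,\qquad l=1,\dots,n,\qquad x^i_{n+1}:=0. \tag{2}
$$

The $\Lambda^i_l$ are independent centered Lévy processes with finite $p$th moments, and each highest-order noise $\Lambda^i_n$ has a nonzero Brownian part. At times $k\tau$ we measure the differences $x^i_1-x^m_1$, $i<m$. The measurement noise and the initial state are as in A2. The model of [1] has identical clocks and Gaussian noises. Define

$$
\sigma_i^2={\rm Var}\,\Lambda^i_n(1),\qquad
\sigma_{\rm K}^2=\Big(\sum_i\sigma_i^{-2}\Big)^{-1},\qquad
\alpha_i=\sigma_{\rm K}^2/\sigma_i^2 .
$$

Let $\xi$ collect the differences $x^i-x^m$, and let $\zeta=\sum_i\alpha_ix^i$. Then (1) holds with $A_{\rm c}=0$, where $A$ is upper triangular with entries $A_{ll'}=\tau^{l'-l}/(l'-l)!$. Assumptions A1 and A2 are immediate. Assumption A3 holds because each integrator chain is controllable from its last input.

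As in [1], the error of the time scale is the *atomic time* ${\rm TA}[k]=z_k-\hat z_k$. Here $z_k=\frac1m\sum_ix^i_1(k\tau)$, and $\hat z_k$ is a function of $Y_k$.

*Problem:* Describe the optimal filter of (1) for large $k$, find a structured filter that approaches its accuracy, and decide when it improves on the CKF for the ensemble (2).

We use two published results.

- **Martingale central limit theorem** [19]. If a martingale difference array satisfies $\mathbb E\max_jX_{kj}^2\to0$, and $\sum_jX_{kj}^2\to\sigma^2$ in probability, then $\sum_jX_{kj}$ converges in law to $\mathcal N(0,\sigma^2)$.
- **HWI inequality** [20]. If $\gamma=\mathcal N(0,I_d)$ and $\pi$ has a density and a finite second moment, then

$$
{\rm KL}(\pi\|\gamma)\le W_2(\pi,\gamma)\Big(\int\big|\nabla\log\tfrac{d\pi}{d\gamma}\big|^2d\pi\Big)^{1/2}. \tag{3}
$$

## III. Proposed Structured Filter

Extend $\omega_j=(v_j,w_j)$ to an i.i.d. sequence indexed by $\mathbb Z$ and independent of $x_0$. The filter consists of four steps.

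*1) Initialization.* Choose $N\ge1$ and arbitrary deterministic guesses $\hat\xi_0$, $\check\zeta_0$. By observability, choose a gain $L$ with $(A_{\rm o}-LH)^s=0$.

*2) Update for the observable state.* Run the observer

$$
\hat\xi_{k+1}=A_{\rm o}\hat\xi_k+L(y_k-H\hat\xi_k). \tag{4}
$$

For $j\ge s$, its error $\xi_j-\hat\xi_j$ and its residual $y_j-H\hat\xi_j$ equal

$$
e_j=\sum_{i=1}^s(A_{\rm o}-LH)^{i-1}(v^{\rm o}_{j-i}-Lw_{j-i}),\qquad r_j=He_j+w_j .
$$

We use these formulas to define stationary sequences for all $j\in\mathbb Z$. They satisfy

$$
e_{j+1}=A_{\rm o}e_j-Lr_j+v^{\rm o}_j. \tag{5}
$$

*3) Choice of the correction.* Put

$$
u_j=A_{\rm c}e_j+v^{\rm u}_j,\qquad \psi^N_j=\mathbb E[u_j\mid r_{j-N},\dots,r_{j+N}].
$$

By stationarity, there is a single function $\varGamma$ with $\varGamma(r_{j-N},\dots,r_{j+N})=A^N\psi_j^N$ for all $j$. It does not depend on the law of $x_0$.

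*4) Prediction for the unobservable state.* Run

$$
\check\zeta_{k+1}=A\check\zeta_k+A_{\rm c}\hat\xi_k+\varGamma(r_{k-2N},\dots,r_k), \tag{6}
$$

omitting the last term while $k<s+2N$. No covariance matrix is propagated.

Let $\bar\zeta_k$ be the solution of (6) with $\varGamma=0$. For $k\ge s$,

$$
\zeta_k-\bar\zeta_k=A^{k-s}(\zeta_s-\bar\zeta_s)+\sum_{j=s}^{k-1}A^{k-1-j}u_j. \tag{7}
$$

## IV. Main Results

We begin with two lemmas. The first shows that data far from time $j$ add little to the nearby residuals. For $N\ge0$, define

$$
\mathcal R_j^N=\sigma(r_{j-N},\dots,r_{j+N}),\qquad
\mathcal E_j^N=\mathcal R_j^N\vee\sigma(x_0,\ e_{j+N+1},\ \omega_i:|i-j|>N).
$$

By the definitions and (5), every $r_i$ is $\mathcal E^N_j$-measurable. So is every $e_i$ with $i\le j-N$ or $i>j+N$.

**Lemma 1.** *If the $\sigma$-fields $\mathcal F,\mathcal F'$ lie between $\mathcal R_j^N$ and $\mathcal E_j^N$, then*

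$$
\mathbb E\|\mathcal L(e_j\mid\mathcal F)-\mathcal L(e_j\mid\mathcal F')\|_{\rm TV}
+\|\mathbb E[u_j\mid\mathcal F]-\mathbb E[u_j\mid\mathcal F']\|_2\le C\varrho^N .
$$

*Proof.* By Jensen's and the triangle inequalities, it suffices to compare the two extreme $\sigma$-fields. We may take $j=0$ and $N\ge1$.

Let $f_{\rm o}$ be a finite version of the density of $v^{\rm o}_0$ that is bounded below on compact sets. Put $r=(r_{-N},\dots,r_N)$ and $p_i(z,z')=f_{\rm o}(z'-A_{\rm o}z+Lr_i)$. Given $r$, the law of the path $e=(e_{-N},\dots,e_{N+1})$ is proportional to

$$
\prod_{i=-N}^{N}p_i(e_i,e_{i+1})\prod_{i=-N}^{N+1}\nu_i(de_i) \tag{8}
$$

for some $\sigma$-finite measures $\nu_i$ depending on $r$.

To see this, use a reference law under which $e_{-N}$ keeps its distribution, the later $e_i$ are independent with standard Gaussian density $\varphi$, and $r_i=He_i+w_i$ with independent measurement noises. Under this law the $e_i$ are independent given $r$. By (5), the true law has density $\prod_ip_i(e_i,e_{i+1})/\varphi(e_{i+1})$ with respect to it. Bayes' formula gives (8).

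Let $e'$ be a second path, independent of $e$ given $r$ and with the same conditional law. Define

$$
a_i=p_i(e_i,e_{i+1})\,p_i(e'_i,e'_{i+1}),\qquad
b_i=p_i(e_i,e'_{i+1})\,p_i(e'_i,e_{i+1}).
$$

Given $(r,e,e')$, put each $i\in\{-N,\dots,N\}$ in a set $S$ independently, with probability $\min(1,b_i/a_i)$. Given $r$, the triple $(S,e,e')$ has density proportional to

$$
\prod_{i\in S}\min(a_i,b_i)\prod_{i\notin S}(a_i-b_i)_+ \tag{9}
$$

with respect to counting measure times $\bigotimes_i(\nu_i\otimes\nu_i)$.

Let $\Omega_0$ be the event that $S$ contains both a negative and a positive index. On $\Omega_0$, exchange $e_i$ and $e_i'$ for $\min S<i\le\max S$. This interchanges $a_i$ and $b_i$ at $i=\min S$ and $i=\max S$, and leaves them unchanged elsewhere. Hence it preserves (9).

The exchange fixes $e_{-N}$ and $e_{N+1}$, and it replaces $(e_0,e_1)$ by $(e_0',e_1')$. Since $e'$ is independent of $e$ given $r$, we obtain

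$$
\mathbb E\|\mathcal L(e_0,e_1\mid r,e_{-N},e_{N+1})-\mathcal L(e_0,e_1\mid r)\|_{\rm TV}\le\mathbb P(\Omega_0^c). \tag{10}
$$

Next we bound this probability. Each path determines its own noises through (5). Call $i$ *good* for a path if $|e_i|$, $|v^{\rm o}_i|$ and $f_{\rm o}(v^{\rm o}_i)$ are at most $R$. Choose $R$ so that this has probability at least $7/8$.

Both $(r,e)$ and $(r,e')$ have the original unconditional law, under which the indicators of goodness are $s$-dependent. Apply Hoeffding's inequality on residue classes modulo $s+1$. Outside an event of probability $C\varrho^N$, each path has at most $N/4$ bad indices on each side of zero. At least $N/2$ indices on each side are then good for both paths. At such an index,

$$
\frac{b_i}{a_i}\ge R^{-2}\inf_{|z|\le R+2R\|A_{\rm o}\|}f_{\rm o}(z)^2>0 .
$$

Thus $\mathbb P(\Omega_0^c)\le C\varrho^N$.

The pair $(r,e)$ is a function of $e_{-N}$ and $\omega_{-N},\dots,\omega_N$. The first conditional law in (10) is therefore the conditional law given $\mathcal E_0^N$. Moreover, $(r,e_0,e_1)$ determines $v_0^{\rm o}$. Given $(e_0,e_1)$ and either extreme $\sigma$-field, $v^{\rm u}_0$ has law $\mathcal L(v^{\rm u}_0\mid v^{\rm o}_0)$. Hence (10) also bounds the distance between the conditional laws of $u_0$.

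Couple these two laws maximally by variables $u,u'$, each of which has the unconditional law of $u_0$. Hölder's inequality gives

$$
\mathbb E|u-u'|^2\le4(\mathbb E|u_0|^p)^{2/p}\,\mathbb P(u\ne u')^{1-2/p}\le C\varrho^N .
$$

Jensen's inequality now bounds the difference of the conditional means. ∎

We next identify the effective noise of the unobservable state. Define

$$
\psi_j=\mathbb E[u_j\mid r_i,\ i\in\mathbb Z],\qquad \delta_j=u_j-\psi_j,\qquad
\mathcal G_j=\sigma(x_0;\ r_i,\ i\in\mathbb Z;\ \omega_i,\ i\le j).
$$

Lemma 1 gives

$$
\|\psi_j-\psi_j^N\|_2\le C\varrho^N,\qquad
\|\mathbb E[\delta_{j+i}\mid\mathcal G_{j-1}]\|_2\le C\varrho^i\quad(i\ge0). \tag{11}
$$

Since $\|A^{-i}\|$ grows at most polynomially, the following are well defined in $L^2$:

$$
g_j=\sum_{i\ge0}A^{-i}\,\mathbb E[\delta_{j+i}\mid\mathcal G_{j-1}],\qquad
\eta_j=\delta_j+A^{-1}g_{j+1}-g_j . \tag{12}
$$

The variable $\eta_j$ is $\mathcal G_j$-measurable, and $\mathbb E[\eta_j\mid\mathcal G_{j-1}]=0$. It is a fixed function of the shifted sequence $(\omega_{j+i})_{i\in\mathbb Z}$. Put

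$$
Q_*=\mathbb E\,\eta_0\eta_0^{\sf T},\qquad
\Sigma_0=0,\qquad \Sigma_{k+1}=A\Sigma_kA^{\sf T}+Q_* . \tag{13}
$$

These matrices do not depend on the law of $x_0$.

For $k>s$, let $\mathcal O_k=\mathcal G_{s-1}\vee\sigma(e_k)$. By (4), the variables $x_0$, $Y_k$ and $\xi_k$ are $\mathcal O_k$-measurable.

**Lemma 2.** *We have $Q_*\succeq\mathbb E\,{\rm Cov}(v_0^{\rm u}\mid v_0^{\rm o})\succ0$, and*

$$
\|\Sigma_k^{-1/2}A^i\|\le Ck^{-1/2},\qquad k\ge1,\quad -1\le i\le k. \tag{14}
$$

*Put $B_{kj}=\Sigma_k^{-1/2}A^{k-1-j}$ and $M_k=\sum_{j=s}^{k-1}B_{kj}\eta_j$. Uniformly over $k>s$ and $\sigma(Y_k)\subset\mathcal F\subset\mathcal O_k$,*

$$
\Sigma_k^{-1/2}\big(\mathbb E[\zeta_k\mid\mathcal F]-\bar\zeta_k\big)=\sum_{j=s}^{k-1}B_{kj}\psi_j+O_2(k^{-1/2}), \tag{15}
$$

$$
\Sigma_k^{-1/2}\big(\zeta_k-\mathbb E[\zeta_k\mid\mathcal F]\big)=M_k+O_2(k^{-1/2}). \tag{16}
$$

*Proof.* Given $v_0^{\rm o}$, the variable $v^{\rm u}_0$ is independent of all other noises. It enters no $e_i$, no $r_i$, and no $\delta_i$ with $i\ne0$. Hence $\eta_0-v^{\rm u}_0$ does not depend on it, which gives the lower bound on $Q_*$. The bound is positive definite because $v_0$ has a density.

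In a complex Jordan basis, each coordinate of $(A^{\sf T})^jz$ has the form $\lambda^jq(j)$, with $|\lambda|=1$ and $\deg q<d$. For large $k$, every such polynomial satisfies

$$
\sum_{j=0}^{k-1}|q(j)|^2\ge ck\max_{|t|\le k}|q(t)|^2 .
$$

Indeed, after rescaling $t$ by $k$, the discrete Gram matrix of the monomials converges to their positive definite Gram matrix on $[0,1]$. Thus $z^{\sf T}\Sigma_kz\ge ck|(A^{\sf T})^iz|^2$, which is (14). The finitely many small $k$ are absorbed into $C$.

For $s\le j<k$, apply Lemma 1 with $N=\min(j-s,k-1-j)$. It gives $\|\mathbb E[u_j\mid\mathcal F]-\psi_j\|_2\le C\varrho^N$. The sum of these bounds over $j$ is bounded, so (7) and (14) give (15). Finally, (12) telescopes to

$$
\sum_{j=s}^{k-1}A^{k-1-j}\delta_j=\sum_{j=s}^{k-1}A^{k-1-j}\eta_j+A^{k-1-s}g_s-A^{-1}g_k .
$$

Together with (7), (14) and (15), this proves (16). ∎

**Theorem 1.** *Consider the system (1) under A1–A3, and let $\hat\zeta_k=\mathbb E[\zeta_k\mid Y_k]$. As $k\to\infty$,*

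$$
\mathbb E\,{\rm KL}\Big(\mathcal L(\xi_k,\zeta_k\mid Y_k)\ \Big\|\ \mathcal L(\xi_k\mid Y_k)\otimes\mathcal N(\hat\zeta_k,\Sigma_k)\Big)\to0, \tag{17}
$$

$$
\mathbb E\,\big\|\Sigma_k^{-1/2}\,{\rm Cov}(\zeta_k\mid Y_k)\,\Sigma_k^{-1/2}-I_d\big\|\to0 . \tag{18}
$$

*Proof.* Put $Z_k=\Sigma_k^{-1/2}(\zeta_k-\hat\zeta_k)$ and $\pi_k=\mathcal L(Z_k\mid\mathcal O_k)$. We show that $\pi_k$ approaches $\gamma$ weakly, then in $W_2$, and then in relative entropy.

*Step 1: weak convergence.* By (13) and (14),

$$
\mathbb E\,M_kM_k^{\sf T}=\sum_{j=s}^{k-1}B_{kj}Q_*B_{kj}^{\sf T}=I_d+O(1/k). \tag{19}
$$

Fix $t\in\mathbb R^d$ and let $X_{kj}=t^{\sf T}B_{kj}\eta_j$. The $\eta_j$ are identically distributed and square integrable, so (14) gives $\mathbb E\max_jX_{kj}^2\to0$.

Also $\sum_jX_{kj}^2\to|t|^2$ in $L^1$. To check this, approximate $\eta_0\eta_0^{\sf T}$ within $\epsilon$ in $L^1$ by a bounded function of finitely many $\omega_i$. The weights are $O(1/k)$, so the sum changes by $O(\epsilon)$ in $L^1$. The approximating sum has variance $O(1/k)$ by finite dependence, and (19) identifies the limit.

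Put $\chi_k=\exp({\rm i}t^{\sf T}M_k)-\exp(-|t|^2/2)$. We claim that

$$
\mathbb E[\phi_k\chi_k]\to0 \tag{20}
$$

for all uniformly bounded $\mathcal O_k$-measurable $\phi_k$.

Suppose first that $\phi_k\in[1,2]$ is $\mathcal G_{s-1}$-measurable. Under the law $\phi_k\,d\mathbb P/\mathbb E\phi_k$, the $X_{kj}$ are still martingale differences, and both limits above persist. The martingale central limit theorem gives (20). By linearity, (20) holds for all uniformly bounded $\mathcal G_{s-1}$-measurable sequences.

In general, $\phi_k$ is a function of $e_k$ and of $\mathcal G_{s-1}$-measurable variables. Fix $N$. For large $k$, both $\mathcal G_{s-1}$ and $\mathcal G_{k-N-1}$ lie between $\mathcal R_k^N$ and $\mathcal E_k^N$. Lemma 1 gives

$$
\mathbb E\big|\mathbb E[\phi_k\mid\mathcal G_{k-N-1}]-\mathbb E[\phi_k\mid\mathcal G_{s-1}]\big|\le C\varrho^N .
$$

Deleting the last $N$ terms of $M_k$ changes $\chi_k$ by $o(1)$ in $L^1$ and makes it $\mathcal G_{k-N-1}$-measurable. The case already proved then yields $\limsup_k|\mathbb E[\phi_k\chi_k]|\le C\varrho^N$. Letting $N\to\infty$ proves (20).

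By (20) and (16), the characteristic function of $\pi_k$ converges in $L^1$ to that of $\gamma$ at every $t$. By Fubini's theorem, each subsequence has a further subsequence along which, almost surely, convergence holds for almost every $t$. Hence $\pi_k\to\gamma$ weakly in probability.

*Step 2: Wasserstein convergence.* Let $V_k=\int|z|^2d\pi_k$. Lower semicontinuity gives $(d-V_k)_+\to0$ in probability, and hence in $L^1$. By (16) and (19), $\mathbb EV_k\to d$. Therefore $V_k\to d$ in $L^1$.

Weak convergence together with convergence of second moments gives $W_2(\pi_k,\gamma)\to0$ in probability. Since $W_2^2(\pi_k,\gamma)\le2V_k+2d$, uniform integrability yields

$$
\mathbb E\,W_2^2(\pi_k,\gamma)\to0. \tag{21}
$$

*Step 3: entropy convergence.* Let $\varsigma_j$ be the gradient of $\log f$ with respect to $v^{\rm u}$, evaluated at $v_j$. By A3, these vectors are i.i.d., centered and square integrable. By (19), the matrix $G_k=\sum_{j=s}^{k-1}B_{kj}B_{kj}^{\sf T}$ satisfies $G_k\succeq cI_d$ for large $k$. Hence

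$$
S_k=G_k^{-1}\sum_{j=s}^{k-1}B_{kj}\varsigma_j
$$

is bounded in $L^2$.

The variables generating $\mathcal O_k$ do not involve $v^{\rm u}_j$ for $j\ge s$. For $s\le j<k$, the vector $Z_k$ depends on $v^{\rm u}_j$ only through the term $B_{kj}v^{\rm u}_j$. Integrating by parts in each $v_j^{\rm u}$ gives

$$
\mathbb E[\varphi(Z_k)S_k\mid\mathcal O_k]=-\mathbb E[\nabla\varphi(Z_k)\mid\mathcal O_k]
$$

for every smooth compactly supported $\varphi$. Thus $\pi_k$ has a density whose logarithmic gradient at $Z_k$ is $\mathbb E[S_k\mid Z_k,\mathcal O_k]$. By (3), the Cauchy–Schwarz inequality and (21),

$$
\mathbb E\,{\rm KL}(\pi_k\|\gamma)\le\big(\mathbb E\,W_2^2(\pi_k,\gamma)\big)^{1/2}\,\|S_k+Z_k\|_2\to0. \tag{22}
$$

By convexity, (21) and (22) remain true when $Z_k$ is conditioned on a smaller $\sigma$-field. Conditioning on $(Y_k,\xi_k)$ in (22) and using the chain rule gives (17). Given $Y_k$, the vector $Z_k$ is centered, so (21) gives (18). ∎

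**Remark 1.** For non-Gaussian noise, the posterior covariance is random and in general obeys no Riccati equation. Theorem 1 shows that its diverging part is nevertheless deterministic to leading order. By Pinsker's inequality, Gaussian confidence regions built from $\hat\zeta_k$ and $\Sigma_k$ have asymptotically correct coverage conditionally on the measurements.

We now turn to the structured filter. Let $P_k^\circ=\mathbb E\,{\rm Cov}(\zeta_k\mid x_0,Y_k)$. Every estimator based on the measurements and the true initial state has mean-square error matrix at least $P_k^\circ$.

**Theorem 2.** *Under A1–A3, for all $N\ge1$ and $k>s+2N$, the filter (4), (6) satisfies*

$$
\mathbb E(\zeta_k-\check\zeta_k)(\zeta_k-\check\zeta_k)^{\sf T}\preceq\Big[1+C\Big(\varrho^N+\frac Nk\Big)\Big]P_k^\circ . \tag{23}
$$

*Moreover, $\mathbb E\,{\rm Cov}(\zeta_k\mid Y_k)\preceq(1+C/k)P_k^\circ$ for $k>s$.*

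*Proof.* Conditioning additionally on all $v_j^{\rm o}$ and $w_j$ gives

$$
P_k^\circ\succeq\sum_{j=0}^{k-1}A^j\,\mathbb E\,{\rm Cov}(v^{\rm u}_0\mid v^{\rm o}_0)\,(A^j)^{\sf T}\succeq c\,\Sigma_k. \tag{24}
$$

Let $\zeta_k^\circ=\mathbb E[\zeta_k\mid x_0,Y_k]$ and $\mathcal J=\{s+N,\dots,k-1-N\}$. Let $\mathcal J'$ be the set of the other $2N$ indices in $\{s,\dots,k-1\}$. By (6),

$$
\check\zeta_k-\bar\zeta_k=\sum_{j\in\mathcal J}A^{k-1-j}\psi_j^N .
$$

Hence (15) gives

$$
\Sigma_k^{-1/2}(\zeta_k^\circ-\check\zeta_k)=\sum_{j\in\mathcal J}B_{kj}(\psi_j-\psi_j^N)+\sum_{j\in\mathcal J'}B_{kj}\psi_j+O_2(k^{-1/2}).
$$

The second sum is a conditional expectation of $\sum_{j\in\mathcal J'}B_{kj}u_j$. The $u_j$ are centered and $s$-dependent, so this sum is $O_2(\sqrt{N/k})$.

In the first sum, expand $\psi_j-\psi_j^N=\sum_{l\ge N}(\psi_j^{l+1}-\psi_j^l)$. For fixed $l$, these differences are centered and $(2l+s+2)$-dependent in $j$. By (11), their norms are at most $C\varrho^l$. By (14), the first sum therefore has norm at most

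$$
C\sum_{l\ge N}\sqrt{l+s+1}\,\varrho^l,
$$

which decays exponentially in $N$. We conclude that

$$
\mathbb E(\zeta_k^\circ-\check\zeta_k)(\zeta_k^\circ-\check\zeta_k)^{\sf T}\preceq C(\varrho^N+N/k)\,\Sigma_k .
$$

By orthogonality, the left side of (23) is this matrix plus $P_k^\circ$. Now (24) proves (23).

The last assertion follows in the same way, since (15) gives $\Sigma_k^{-1/2}(\zeta_k^\circ-\hat\zeta_k)=O_2(k^{-1/2})$. ∎

**Remark 2.** For a target time $k$, a window of logarithmic length gives relative excess error $O(k^{-1}\log k)$, for any fixed initial guess. Exact knowledge of the initial state improves on the Bayes filter by a relative amount of only $O(1/k)$.

The next theorem decides when the CKF can be improved by a lasting factor. Put

$$
T_k=\frac{(k\tau)^{2n-1}}{(2n-1)\,((n-1)!)^2},\qquad \sigma_*^2=\frac{(Q_*)_{nn}}{\tau}.
$$

**Theorem 3.** *Consider the ensemble (2) under the assumptions of Section II, with $m\ge3$.*

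1. *The least value of $\mathbb E\,{\rm TA}[k]^2$ over affine estimators, which is that of the correctly tuned CKF, is asymptotic to $\sigma_{\rm K}^2T_k$.*
2. *The least value over all estimators is asymptotic to $\sigma_*^2T_k$, where $0<\sigma_*^2\le\sigma_{\rm K}^2$. The filter (4), (6) achieves $\limsup_k\mathbb E\,{\rm TA}[k]^2/T_k\le(1+C\varrho^N)\sigma_*^2$.*
3. *The equality $\sigma_*^2=\sigma_{\rm K}^2$ holds if and only if $\Lambda^1_n,\dots,\Lambda^m_n$ are all Brownian motions.*

*Proof.* The difference between $z_k$ and the first coordinate $\zeta_{k,1}$ is a fixed linear function of $\xi_k$. The affine observer (4) estimates it with bounded mean-square error. Since $T_k\to\infty$, we may replace $z_k$ by $\zeta_{k,1}$.

Put $\bar\Lambda=\sum_i\alpha_i\Lambda^i_n$, and write $\zeta_{k,1}=U_k+U_k'$ with

$$
U_k=\int_0^{k\tau}\frac{(k\tau-t)^{n-1}}{(n-1)!}\,d\bar\Lambda(t).
$$

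Then $\mathbb EU_k^2=\sigma_{\rm K}^2T_k$. The remainder $U_k'$ comes from the initial state and the lower-order noises, and its second moment is $O(k^{2n-2})$.

Since $\alpha_i\sigma_i^2$ does not depend on $i$, the process $\bar\Lambda$ is uncorrelated with every $\Lambda^i_n-\Lambda^m_n$. Thus $U_k$ is uncorrelated with $(U_k',Y_k)$, and every affine estimator has mean-square error at least $\mathbb EU_k^2$. The zero estimator attains this asymptotically. This proves part 1.

By (13), $(\Sigma_k)_{11}\sim\sigma_*^2T_k$. Part 2 now follows from part 1, Lemma 2 and Theorems 1 and 2.

If all $\Lambda^i_n$ are Brownian, then $U_k$ is independent of $(U_k',Y_k)$. The lower bound above then applies to every estimator, so $\sigma_*^2=\sigma_{\rm K}^2$.

Conversely, suppose that some $\Lambda^i_n$ has jumps. Write $\mathbb E\exp({\rm i}t\Lambda^i_n(1))=\exp\kappa_i(t)$, where $\kappa_i$ is the Lévy exponent. We claim that there are arbitrarily small $\theta\in\mathbb R^m$ with

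$$
\sum_i\theta_i=0,\qquad \sum_i\alpha_i\kappa_i'(\theta_i)\ne0. \tag{25}
$$

Otherwise, differentiation within the hyperplane gives $\alpha_i\kappa_i''(\theta_i)=\alpha_l\kappa_l''(\theta_l)$ near zero. Since $m\ge3$, any two coordinates can be varied independently, so each $\kappa_i''$ is constant near zero. If $\Pi_i$ is the Lévy measure, the Lévy–Khintchine formula then gives

$$
\int x^2(1-\cos tx)\,\Pi_i(dx)=0
$$

for all small $t$. This forces every $\Pi_i$ to vanish, a contradiction.

Let $\Delta$ be the forward difference in $j$. For an integer $J\ge1$, put $K=J+n-1$ and define the statistic

$$
\Theta=\tau^{1-n}\sum_{j=0}^{J-1}\Delta^n\sum_{i<m}\theta_i\,y_{j,i}.
$$

The operator $\Delta^n$ annihilates the free response, which is a polynomial of degree below $n$. Thus $\Theta$ depends only on $w_0,\dots,w_K$ and the Lévy increments on $[0,K\tau]$. Its part driven by the highest-order noises is

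$$
\sum_i\theta_i\int_0^{K\tau}b(t)\,d\Lambda^i_n(t),\qquad b(t)=\sum_{j=0}^{J-1}\mathcal B(t/\tau-j),
$$

where $\mathcal B$ is the cardinal B-spline of degree $n-1$ supported on $[0,n]$. The integer translates of $\mathcal B$ are nonnegative and sum to one. Hence $0\le b\le1$, and $b=1$ on $[0,K\tau]$ outside a set of length at most $2n\tau$.

The measurement-noise part of $\Theta$ telescopes, so its variance is at most $C|\theta|^2$ uniformly in $J$. The remaining part is independent of it and infinitely divisible, so its characteristic function has no zeros. We can therefore fix a small $\theta$ satisfying (25) such that $\mathbb E\exp({\rm i}\Theta)\ne0$ for every $J$.

For bounded deterministic $h$ with compact support, $\mathbb E\exp({\rm i}\int h\,d\Lambda^i_n)=\exp\int\kappa_i(h(t))\,dt$. Differentiating this identity gives

$$
{\rm i}\,\mathbb E\big[\bar\Lambda(K\tau)\exp({\rm i}\Theta)\big]
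=\mathbb E[\exp({\rm i}\Theta)]\sum_i\alpha_i\int_0^{K\tau}\kappa_i'(\theta_ib(t))\,dt .
$$

The sum on the right equals $J\tau\sum_i\alpha_i\kappa_i'(\theta_i)+O(1)$, which is nonzero for large $J$. Fix such a $J$. After centering, one of $\cos\Theta$ and $\sin\Theta$ is a bounded statistic $\phi_0$ with $\beta:=\mathbb E[\bar\Lambda(K\tau)\phi_0]\ne0$.

Let $\phi_j$ be the same statistic computed $j$ steps later. These variables are stationary and finitely dependent. Estimate the last coordinate $\zeta_{k,n}=\zeta_{0,n}+\bar\Lambda(k\tau)$ by $\epsilon\sum_{j=0}^{k-1-K}\phi_j$. The mean-square error is at most

$$
k\,(\tau\sigma_{\rm K}^2-2\epsilon\beta+C\epsilon^2)+O(1).
$$

By (18), the optimal error is asymptotic to $(\Sigma_k)_{nn}=k\tau\sigma_*^2$. Taking $\epsilon$ small and of the sign of $\beta$ gives $\sigma_*^2<\sigma_{\rm K}^2$. ∎

**Remark 3.** The criterion involves only the highest-order noises. If they are Brownian, non-Gaussian measurement errors or lower-order jumps give no long-term advantage over the CKF. If one of them has jumps, a structured filter with a fixed finite window beats the CKF by a constant factor, however large the measurement noise is.

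Theorem 1 also gives an exact rate for the memory of the filter. Define the conditional mutual information

$$
I_k=I(x_1;x_{k+1}\mid x_0,Y_{k+1}).
$$

It is the mean relative entropy between the optimal filters started from the true state at time 1 and at time 0.

**Corollary 1.** *Under A1–A3, $kI_k\to D/2$, where $D$ is the sum of the squared sizes of the complex Jordan blocks of $A$.*

*Proof.* Let $h_k=h(x_k\mid x_0,Y_k)$ be the conditional differential entropy, which is finite by A2 and A3. By translation invariance, it does not depend on the law of $x_0$. The Markov property then gives $I_k=h_{k+1}-h_k$. The chain rule and data processing give

$$
I_{k+1}\le I\big(x_1;(x_{k+2},y_{k+1})\mid x_0,Y_{k+1}\big)\le I_k .
$$

The same increment identity for the observable subsystem shows that $h(\xi_k\mid x_0,Y_k)$ is nondecreasing. It is bounded above because the observer error has bounded variance, so it converges. By (22), conditioned on $(x_0,Y_k,\xi_k)$, and by $\mathbb E|Z_k|^2\to d$, the difference

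$$
h(\zeta_k\mid x_0,Y_k,\xi_k)-\tfrac12\log\det\Sigma_k
$$

also converges.

Choose a basis in which each Jordan block is $\lambda(I+E)$, with $E$ the nilpotent shift. In a block of size $\ell$, divide coordinate $i$ by $k^{\ell-i+1/2}$. The rescaled $\Sigma_k$ converges: entries for equal eigenvalues converge as Riemann sums, and the others tend to zero by summation by parts. Since $Q_*\succ0$, the limit dominates a positive multiple of a block diagonal matrix of Gram matrices of monomials. It is therefore positive definite, and $\det\Sigma_k\sim ck^D$.

Thus $h_k-\frac D2\log k$ converges. For fixed $a>1$ and large $k$, monotonicity gives

$$
\frac{h_{\lfloor ak\rfloor}-h_k}{\lfloor ak\rfloor-k}\le I_k\le\frac{h_k-h_{\lfloor k/a\rfloor}}{k-\lfloor k/a\rfloor}.
$$

Multiply by $k$, let $k\to\infty$, and then let $a\downarrow1$. ∎

For the ensemble (2), this gives $I_k\sim n^2/(2k)$, whatever the number of clocks and the admissible noise laws.

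## V. Numerical Examples

This section illustrates the results in cases that can be evaluated in closed form.

*1) Case 1.* Consider the identical Gaussian clocks of [1]. The mean noise $u_j$ is independent of all residuals. Hence $\varGamma=0$, and $Q_*$ is $1/m$ times the one-step noise covariance of a single clock. This agrees with the optimal choice in [1, Theorem 2].

Now let the only initial uncertainty be a common offset of variance $p_0$ in the highest-order state. The least mean-square error for $\zeta_{k,n}$ is $p_0+k\tau\sigma_{\rm K}^2$. If the initial state is known, it is $k\tau\sigma_{\rm K}^2$. The order $1/k$ in the last assertion of Theorem 2 is therefore sharp.

*2) Case 2.* Take $n=1$, $\tau=1$, exact measurements and identical clocks. Let the increments have variance $\sigma^2$ and third and fourth cumulants $c_3,c_4$. With $L=I$ we have $r_j=v^{\rm o}_{j-1}$, and

$$
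\sigma_*^2=\mathbb E\,{\rm Var}(v_0^{\rm u}\mid v_0^{\rm o}).
$$

This is the risk of Pitman's location estimator.

The sample variance of the $m$ increments is a function of $v^{\rm o}_0$. Its covariance with their mean is $c_3/m$, and its variance is $c_4/m+2\sigma^4/(m-1)$. Regressing the mean on it gives

$$
\frac{\sigma_*^2}{\sigma_{\rm K}^2}\le1-\frac{c_3^2}{\sigma^2\big(c_4+2m\sigma^4/(m-1)\big)} .
$$

Take $m=5$, Brownian variance $0.001$, and compensated unit jumps at rate $0.009$. Then $\sigma^2=0.01$ and $c_3=c_4=0.009$, and the right side is below $0.125$. The optimal long-term error variance is thus less than one eighth of that of the CKF.

*3) Discussion.* Theorem 1 does not extend to unobservable modes outside the unit circle. Let $d=1$, $A=2$, $A_{\rm c}=0$ and $\zeta_0=0$, with $v^{\rm u}$ independent of $v^{\rm o}$. Then $2^{-k}\zeta_k$ is independent of the measurements and converges to $\sum_{j\ge0}2^{-j-1}v^{\rm u}_j$. By Cramér's decomposition theorem, this limit is Gaussian only if $v^{\rm u}_0$ is Gaussian.

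The noise laws are assumed known. In general, $\varGamma$ and $Q_*$ are given by conditional expectations that must be evaluated offline, and we have not bounded the cost of doing so. Flicker noise and finite-precision arithmetic are outside the model.

## VI. Conclusion

In this paper, we described the optimal filter of linear systems whose unobservable modes lie on the unit circle, under Assumptions A1–A3. The posterior separates asymptotically into the posterior of the observable state and a Gaussian law with deterministic covariance. For the unobservable state, a linear observer followed by a finite-window nonlinear correction has a long-run relative excess error that is exponentially small in the window length. For the ensembles of Section II with at least three clocks, the Kalman time scale can be improved by a lasting factor exactly when some highest-order clock noise has jumps.
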